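# Barriers with Closed-Form Conjugates for Nonsymmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several interior point algorithms need the gradient of a barrier and the gradient of its conjugate. For common nonsymmetric cones, Kapelevich, Andersen and Vielma [8] obtain the latter from a special function or by root-finding. We ask whether another choice of barrier would put both gradients in closed form. For the exponential, logarithm, log-determinant and relative entropy cones we prove that no logarithmically homogeneous self-concordant barrier does so. For power cones such barriers exist, and their smallest parameter depends on which sums of the powers are rational. We determine it exactly for the hypograph power cone, and to within one for the three-dimensional power cone.

## 1 Introduction

The standard barriers for the nonnegative, second order and positive semidefinite cones agree with their conjugates up to a constant. One formula therefore serves both the primal and the dual side of an interior point method. For nonsymmetric cones, a formula is usually known on one side only. Algorithms such as those of Nesterov [11] and of Dahl and Andersen [4] nevertheless need both.

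Kapelevich, Andersen and Vielma [8] compute the missing conjugate gradient for seven cones. For the logarithm and log-determinant cones they use the Wright omega function, as Serrano [21] did for the exponential cone. For two families of power cones they use Newton's method, except when all powers are equal. Chen and Goulart [3] give related procedures. Other authors avoid the conjugate [22, 23], or avoid conic formulations so that explicit conjugates remain available [9, 10].

The computations in [3, 8, 21] start from a given barrier, but a cone has many barriers. In this paper we ask whether the special functions and the root-finding are forced by the cone itself. We call a logarithmically homogeneous self-concordant barrier *doubly explicit* if both it and its conjugate have closed-form values or gradients. A closed form may use arithmetic, case distinctions, roots of polynomials, exponentials and logarithms, in any bounded number of steps. Our results are as follows.

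- **Logarithm cone and log-determinant cone.** There is no doubly explicit barrier, in any dimension and with any parameter. This includes the exponential cone.
- **Relative entropy cones.** The same holds for the vector and quantum relative entropy cones.
- **Hypograph power cone.** The smallest parameter of a doubly explicit barrier is exactly $1+N(\alpha)$, where $N$ is an arithmetic function of the powers $\alpha$. For almost all $\alpha$, $N(\alpha)=1/\min_i\alpha_i$.
- **Radial power cone.** The parameter $1+N(\alpha)$ is attained. When the radial variable is scalar, no parameter below $N(\alpha)$ is possible.

For example, the three-dimensional power cone with powers $(a,1-a)$, $a\le 1/2$, has optimal barrier parameter $3/(1+a)$ [24]. For $a=\sqrt2/1000$, every doubly explicit barrier has parameter above $707$.

The closest negative result we know is that the Wright omega function is not elementary [2], which rests on work of Rosenlicht [19]. It concerns the conjugate of one particular barrier. Nie [14] excludes a whole class of barriers, namely logarithms of polynomials, for cones of nonnegative polynomials. We know of no earlier result that excludes a closed-form conjugate pair among all barriers of a cone.

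The main difficulty is that a barrier need not share the symmetries of its cone, and averaging over symmetries destroys closed forms. We take limits along one-parameter groups instead, in the spirit of Borel's fixed point theorem. Enough of the closed form survives these limits to leave a problem in one variable, which we solve using theorems of Ritt [17] and Ax [1].

## 2 Preliminaries

### 2.1 Notation

We write $e$ for the vector of ones, $e_i$ for a unit vector, and $\mathbb S^d_{++}$ for the positive definite $d\times d$ matrices. Quotients of vectors are componentwise. The gradient and Hessian of $f$ are $g$ and $H$, and $\|h\|_x^2=\langle H(x)h,h\rangle$. For functions, $y\equiv z$ means that $y-z$ is constant.

Convergence of cones is in the Painlevé–Kuratowski sense [18]. If proper cones $\mathcal K_j$ converge to a proper cone $\mathcal K$, then $\mathcal K_j^*\to\mathcal K^*$, and each compact subset of $\operatorname{int}\mathcal K$ eventually lies in $\operatorname{int}\mathcal K_j$.

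### 2.2 Cones and Barrier Functions

Let $\mathcal K$ be a proper cone. A *$\nu$-LHSCB* for $\mathcal K$ is a convex $C^3$ function $f$ on $\operatorname{int}\mathcal K$ that tends to infinity at the boundary and satisfies
$$|\nabla^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad f(\theta x)=f(x)-\nu\log\theta\quad(\theta>0).$$
Its conjugate $f^*(s)=\sup_x\{-\langle s,x\rangle-f(x)\}$ is a $\nu$-LHSCB for $\mathcal K^*$, whose gradient $g^*$ is the *conjugate gradient*. The maps $-g$ and $-g^*$ are inverse bijections between $\operatorname{int}\mathcal K$ and $\operatorname{int}\mathcal K^*$. We also use these standard facts [13, Chapter 2]:
$$\langle -g(x),x\rangle=\nu,\qquad H(x)x=-g(x),\tag{1}$$
$$\|h\|_x<1\Rightarrow x+h\in\operatorname{int}\mathcal K,\qquad h\in\mathcal K\Rightarrow\|h\|_x\le\langle-g(x),h\rangle.\tag{2}$$
It follows from (2) that
$$\langle-g(x),h\rangle\ge1\quad\text{if }h\in\mathcal K\text{ and }x-h\notin\operatorname{int}\mathcal K.\tag{3}$$

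### 2.3 Closed Forms

A function has *closed form* if it is a finite composition of semialgebraic functions, $\exp$, $\log$, $\arctan$, and restrictions of $\sin$ to bounded intervals. Partial functions are extended by zero. Semialgebraic functions cover real constants, arithmetic, comparisons, sorting, eigendecompositions and real roots of polynomials. The definition is generous, which strengthens our negative results. It concerns exact evaluation and does not restrict fast approximation.

An LHSCB is *explicit* if it or its gradient has closed form. It is *doubly explicit* if it and its conjugate are both explicit.

*Definable* means first-order definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and the restricted analytic functions. Closed-form functions and all cones named below are definable, and so are derivatives and pointwise limits of definable functions. We use three facts [6].

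- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function of one variable is analytic and monotone on each of finitely many intervals that cover all but finitely many points of its domain.
- A definable set is a finite union of connected analytic manifolds.

For a finite set $C\subset\mathbb R$, let $E(C)$ be the smallest real closed subfield of $\mathbb R$ that contains $C$ and is closed under $\exp$, $\log$, $\arctan$ and $\sin$. Each element of $E(C)$ is obtained from $C$ by one of a fixed countable list of closed-form functions. In $E(C,x)$ we also adjoin the coordinates of $x$.

## 3 Doubly Explicit Barriers

The barriers in [8] for the root-determinant, infinity norm and spectral norm cones have semialgebraic gradients. Inverses of semialgebraic maps are semialgebraic, so these barriers are already doubly explicit. We treat the other four cones of [8], and postpone the proofs to Section 5.

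### 3.1 Logarithm, Log-determinant and Relative Entropy Cones

For $d\ge1$, the *logarithm cone* and its dual are
$$\mathcal K_{\log}=\operatorname{cl}\Big\{(u,v,w)\in\mathbb R\times\mathbb R_{++}\times\mathbb R^d_{++}:u\le v\sum_i\log(w_i/v)\Big\},$$
$$\mathcal K_{\log}^*=\operatorname{cl}\Big\{(p,q,r):p<0,\ r>0,\ q\ge p\sum_i\log(-r_i/p)+pd\Big\}.$$
The case $d=1$ is the exponential cone.

**Proposition 3.1.** *$\mathcal K_{\log}$ has no doubly explicit LHSCB.*

Conic form matters here. The slice $\{u\le\log w\}$ has the barrier $-\log(\log w-u)-\log w$. Its negative gradient $(p,r)$ is inverted by $w=(1-p)/r$ and $u=\log w+1/p$. Thus the loss of explicit conjugates under homogenization, which motivates [9, 10], cannot be repaired by choosing a better conic barrier.

The *log-determinant cone* and the *quantum relative entropy cone* are
$$\mathcal K_{\rm logdet}=\operatorname{cl}\{(u,v,W)\in\mathbb R\times\mathbb R_{++}\times\mathbb S^d_{++}:u\le v\log\det(W/v)\},$$
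$$\mathcal K_{\rm qre}=\operatorname{cl}\{(u,V,W)\in\mathbb R\times\mathbb S^n_{++}\times\mathbb S^n_{++}:u\le\operatorname{tr}V(\log W-\log V)\}.$$
Restricting $V$ and $W$ to be diagonal gives the *relative entropy cone* $\mathcal K_{\rm re}$.

**Proposition 3.2.** *None of $\mathcal K_{\rm logdet}$, $\mathcal K_{\rm re}$ and $\mathcal K_{\rm qre}$ has a doubly explicit LHSCB.*

Both propositions are proved in Section 5.1.

### 3.2 Hypograph Power Cone

Let $\alpha\in\mathbb R^d_{++}$ with $\sum_i\alpha_i=1$, and let $\varphi(w)=\prod_iw_i^{\alpha_i}$. Define
$$\mathcal K_{\rm hpower}=\{(u,w)\in\mathbb R\times\mathbb R^d_+:u\le\varphi(w)\}.$$
Write $\alpha_I=\sum_{i\in I}\alpha_i$. A partition $\mathcal P$ of $\{1,\dots,d\}$ is *rational* if $\alpha_I\in\mathbb Q$ for every block $I$. Put
$$N(\alpha)=\min_{\mathcal P\text{ rational}}\ \sum_{I\in\mathcal P}\frac{\alpha_I}{\min_{i\in I}\alpha_i}.$$
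The partition with one block is rational, so $d\le N(\alpha)\le1/\min_i\alpha_i$. The lower bound is attained exactly when all powers are rational. The upper bound is attained when no nonempty proper subsum of the powers is rational.

Fix a minimizing partition. For $i$ in the block $I$, let $\kappa_i=1/\min_{j\in I}\alpha_j$, and define
$$\Pi(y)=\prod_i(y+\kappa_i)^{\alpha_i}\qquad(y\ge0).$$
The factors in each block combine into a rational power, so $\Pi$ is semialgebraic.

**Proposition 3.3.** *The smallest parameter of a doubly explicit LHSCB for $\mathcal K_{\rm hpower}$ is $1+N(\alpha)$. It is attained by*
$$f(u,w)=-\log(\varphi(w)-u)-\sum_i\alpha_i\kappa_i\log w_i.\tag{4}$$
*The conjugate gradient of (4) at $(p,r)$ has components*
$$g^*_p=\frac{\hat y-1}{p},\qquad g^*_{r_i}=-\frac{\alpha_i(\hat y+\kappa_i)}{r_i},$$
*where $\hat y>0$ is the unique solution of $y/\Pi(y)=-p/\varphi(r/\alpha)$.*

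The proof occupies Sections 5.2 and 5.3. With singleton blocks, (4) is the barrier used in [8]. That barrier has parameter $1+d$, so its conjugate is explicit if and only if all powers are rational. With one block, the equation for $\hat y$ is linear and
$$f^*(p,r)\equiv-\frac{1}{\min_i\alpha_i}\log\big(\varphi(r/\alpha)+p\big)-\log(-p).$$

### 3.3 Radial Power Cone

With the same $\varphi$, $\kappa$ and $\Pi$, define
$$\mathcal K_{\rm rpower}=\{(u,w)\in\mathbb R^{d_1}\times\mathbb R^d_+:\|u\|\le\varphi(w)\}.$$
The three-dimensional power cone is the case $d_1=1$, $d=2$.

**Proposition 3.4.** *The function*
$$f(u,w)=-\log\big(\varphi(w)-\|u\|^2/\varphi(w)\big)-\sum_i\alpha_i\kappa_i\log w_i\tag{5}$$
*is a doubly explicit $(1+N(\alpha))$-LHSCB for $\mathcal K_{\rm rpower}$. Its conjugate gradient at $(p,r)$ has components*
$$g^*_p=\frac{\Pi(\hat y)^2}{(\hat y+1)\varphi(r/\alpha)^2}\,p,\qquad g^*_{r_i}=-\frac{\alpha_i(\hat y+\kappa_i)}{r_i},$$
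*where $\hat y\ge1$ is the unique solution of $\sqrt{y^2-1}/\Pi(y)=\|p\|/\varphi(r/\alpha)$.*

*If $d_1=1$, every doubly explicit LHSCB has parameter at least $N(\alpha)$. If $d_1>1$, the same bound holds for those that depend on $u$ only through $\|u\|$.*

This is also proved in Sections 5.2 and 5.3. We do not determine the optimum within $[N(\alpha),N(\alpha)+1]$, nor whether the symmetry assumption for $d_1>1$ is needed.

Powers stored in a computer are rational, but this does not remove the obstruction. The next result says that formulas of bounded size can exploit only finitely many rational relations.

**Proposition 3.5.** *Fix $d$ and closed-form functions $G(x,\lambda)$ and $G^*(s,\lambda)$. Let $S$ be the set of $\alpha$ such that, for some vector $\lambda$, these are the gradient and conjugate gradient of an LHSCB for $\mathcal K_{\rm hpower}$ with parameter below $1+1/\min_i\alpha_i$. Then $S$ lies in finitely many hyperplanes $\alpha_I=\rho$, where $\rho\in\mathbb Q$ and $I$ is a nonempty proper subset of the indices. In particular, $S$ is finite if $d=2$. The same holds for $\mathcal K_{\rm rpower}$ with $d_1=1$ and the threshold $1/\min_i\alpha_i$.*

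The proof is at the end of Section 5.3.

## 4 Reduction to One Variable

### 4.1 Limits of Barriers

A *$\nu$-limit barrier* for a proper cone $\mathcal K$ is a $C^2$ function on $\operatorname{int}\mathcal K$ whose gradient is a pointwise limit of gradients of $\nu$-LHSCBs for proper cones $\mathcal K_j\to\mathcal K$.

**Lemma 4.1.**

(a) *A $\nu$-limit barrier has a positive definite Hessian and satisfies (1) and (3). The map $-g$ is a bijection onto $\operatorname{int}\mathcal K^*$. Its inverse is $-g^*$, where $g^*$ is the gradient of a $\nu$-limit barrier for $\mathcal K^*$.*

(b) *Let $f_j$ be $\nu$-limit barriers for $\mathcal K_j\to\mathcal K$. Along a subsequence, $g_j$ and $g_j^*$ converge locally uniformly to the maps $g$ and $g^*$ of a $\nu$-limit barrier for $\mathcal K$.*

*Proof.* First let the $f_j$ be LHSCBs. If $x\pm h\in\mathcal K_j$, then (1) and (2) give $2\|h\|_x\le\|x+h\|_x+\|x-h\|_x\le2\nu$. Conversely, $\|h\|_x<1$ implies $x\pm h\in\mathcal K_j$. Since $\mathcal K$ is proper, on each compact subset of its interior the $H_j$ are eventually bounded above and below by fixed positive multiples of the identity. Then (1) bounds the gradients, and self-concordance bounds the third derivatives. The same applies to the conjugates.

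By the Arzelà–Ascoli theorem, $g_j$ and $g_j^*$ converge locally in $C^1$ along a subsequence. By (2), $\langle-g_j(x),h\rangle\ge c_x\|h\|$ on $\mathcal K_j$, with $c_x>0$ independent of large $j$. Hence $-g(x)\in\operatorname{int}\mathcal K^*$, and likewise $-g^*(s)\in\operatorname{int}\mathcal K$. The inverse relations and (1) now pass to the limit.

For (3), note that $h+\epsilon x\in\operatorname{int}\mathcal K$ and $x-h-\epsilon x\notin\mathcal K$ for $\epsilon>0$. Apply (3) to $f_j$ and $h+\epsilon x$, then let $j\to\infty$ and $\epsilon\to0$.

This proves (a), and (b) for LHSCBs. The general case of (b) follows by a diagonal argument. ∎

A *limit function* is a function on a definable set of the form
$$h(x)=\lim_{\theta_k\to\infty}\cdots\lim_{\theta_1\to\infty}\tilde h(x,\theta_1,\dots,\theta_k),$$
where $\tilde h$ has closed form and $k\ge0$. Each inner limit need only exist for large values of the next variable. Limit functions are definable.

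We call a limit barrier *tame* if $g$ and $g^*$ are limit functions. A doubly explicit LHSCB on a definable cone is tame, since derivatives are limits of difference quotients.

**Lemma 4.2.** *Let $\mathcal K$ have a tame $\nu$-limit barrier.*

(a) *Let $A(\theta)$ be invertible linear maps with closed-form entries. If $A(\theta)^{-1}\mathcal K$ converges to a proper cone $\mathcal K'$ as $\theta\to\infty$, then $\mathcal K'$ has a tame $\nu$-limit barrier.*

(b) *Let $A_1,\dots,A_k$ be one-parameter groups of automorphisms of $\mathcal K$ with closed-form entries. Suppose each normalizes the group generated by its predecessors. Then $\mathcal K$ has a tame $\nu$-limit barrier such that*
$$A^\top g(Ax)=g(x)\tag{6}$$
*for all $A$ in the group generated by $A_1,\dots,A_k$.*

*Proof.* (a) The function $f\circ A(\theta)$ is a limit barrier for $A(\theta)^{-1}\mathcal K$. Its gradient and conjugate gradient are
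$$A(\theta)^\top g(A(\theta)x)\quad\text{and}\quad A(\theta)^{-1}g^*(A(\theta)^{-\top}s).$$
For fixed $x$ and $s$ these are bounded as $\theta\to\infty$, by Lemma 4.1(b). Their coordinates are definable, hence eventually monotone, so they converge. The limits are limit functions, and they belong to a limit barrier by Lemma 4.1(b).

(b) Apply the construction in (a) to $A_1,\dots,A_k$ in turn. The limit along $A_j$ satisfies (6) for $A_j$, because $A_j(\theta)A_j(\eta)=A_j(\theta+\eta)$. If $B$ lies in the group generated earlier, then $A_j(\theta)B=B'A_j(\theta)$ with $B'$ in that group. So (6) for $B$ holds for $f\circ A_j(\theta)$, and persists in the limit. ∎

Equation (6) says that $f(Ax)-f(x)$ does not depend on $x$. This difference is then a continuous homomorphism from the group to $\mathbb R$.

### 4.2 Two Lemmas on Closed Forms

The first lemma describes what remains of a closed form after taking limits.

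**Lemma 4.3.** *For each limit function $h$ there is a finite set $C$ such that the coordinates of $h(x)$ lie in $E(C,x)$ for all $x$.*

For our cones, a barrier satisfying (6) is described by one primal coordinate $t$ and one dual coordinate $t^*$, and the sum $t+t^*$ has a prescribed shape. The second lemma shows that there are very few ways to split this sum.

**Lemma 4.4.** *Let $\sigma$ and $t^*$ be definable analytic functions of $t$ on an open interval, with $\sigma$ nonconstant. Suppose that, for a finite set $C$ and all $t$,*
$$\sigma(t)\in E(C,t)=E(C,t^*(t)).\tag{7}$$
*Let $c_1,\dots,c_k$ be distinct reals such that no $\sigma+c_j$ has a zero. Put $\ell_\xi=\sum_j\xi_j\log|\sigma+c_j|$, and suppose that*
$$t+t^*\equiv b\sigma+\ell_\beta\tag{8}$$
*with $b\in\mathbb R$ and $0\ne\beta\in\mathbb R^k$.*

(a) *If $b\ne0$, then $t\equiv b\sigma$ or $t^*\equiv b\sigma$.*

(b) *If $b=0$ and $\beta$ is not a multiple of a rational vector, there are $\xi,\xi'\in\mathbb Q^k$ and $\gamma,\gamma'\in\mathbb R$ with*
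$$t\equiv\gamma\ell_\xi,\qquad t^*\equiv\gamma'\ell_{\xi'},\qquad\beta=\gamma\xi+\gamma'\xi'.$$

Both lemmas are proved in Section 6.

## 5 Proofs for the Cones

### 5.1 Logarithm, Log-determinant and Relative Entropy Cones

*Proof of Proposition 3.1.* We prove the stronger statement that $\mathcal K=\mathcal K_{\log}\times\mathbb R^l_+$ has no tame limit barrier, for any $l\ge0$.

Suppose it has one, with parameter $\nu$, and write points as $(u,v,w,z)$. Consider the commuting automorphisms
$$(u,v,w,z)\mapsto\Big(u+v\sum_i\theta_i,\ v,\ (\exp(\theta_i)w_i)_i,\ (\exp(\theta'_j)z_j)_j\Big),$$
together with multiplication by positive scalars. By Lemma 4.2(b) we may assume (6) for this group. Its orbits in the interior are the level sets of $t=\sum_i\log(w_i/v)-u/v>0$. Therefore
$$f=\psi(t)-b\log v-\sum_ia_i\log w_i-\sum_ja'_j\log z_j$$
for some function $\psi$ and constants $b,a_i,a'_j$.

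Let $x(t)=(-t,1,e,e)$ and $-g(x(t))=(p,q,r,a')$. Then $\psi'(t)=p<0$. With $\sigma=-1/\psi'(t)$,
$$p=-1/\sigma,\qquad q=b-(d+t)/\sigma,\qquad r_i=a_i+1/\sigma.$$
On the dual cone put $t^*=\sum_i\log(-r_i/p)+d-q/p$. Substitution gives
$$t+t^*=b\sigma+\sum_i\log(1+a_i\sigma).\tag{9}$$

We check (7). By Lemma 4.3, $\sigma$ and $t^*$ lie in $E(C,t)$ for a suitable $C$. The transposed group preserves $t^*$ and moves $-g(x(t))$ to $(-1,t^*-d,e,e)$. By (6), $-g^*$ maps the latter point into the orbit of $x(t)$. Lemma 4.3 for $g^*$ then gives $t\in E(C,t^*)$, after enlarging $C$.

Next we use (3) three times.

- For $h=(-t,0,0,0)$, the point $x(t)-h$ is on the boundary of $\mathcal K$. Together with (1), this gives $1\le t/\sigma\le\nu$. In particular $\sigma\to\infty$ as $t\to\infty$.
- For $h=(0,0,e_i,0)$ we get $a_i+1/\sigma\ge1$. Hence $a_i\ge1$.
- For the dual barrier at $-g(x(t))$ and $h=(0,t^*/\sigma,0,0)$, we get $t^*/\sigma\ge1$.

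Thus $t\ge\sigma$ and $t^*\ge\sigma$, and (9) forces $b\ge2$.

On some half-line $(t_0,\infty)$ the functions $\sigma$ and $t^*$ are analytic. After grouping equal $a_i$, (9) has the form (8). By Lemma 4.4(a), one of $t$ and $t^*$ equals $b\sigma$ plus a constant. By (9), the other is $O(\log\sigma)$ as $t\to\infty$. This contradicts $\min(t,t^*)\ge\sigma$. ∎

*Proof of Proposition 3.2.* For $m\ge1$ and $n\ge d\ge1$, let $W_{[d]}$ be the leading $d\times d$ block of $W$. Consider the proper cone
$$\mathcal C=\operatorname{cl}\{(u,V,W)\in\mathbb R\times\mathbb S^m_{++}\times\mathbb S^n_{++}:u\le V_{11}\log\det(W_{[d]}/V_{11})\}.$$
We claim that $\mathcal C$ has no tame limit barrier. The case $m=1$, $n=d$ is $\mathcal K_{\rm logdet}$.

Let $L$ and $M$ be lower triangular with positive diagonals and $L_{11}=1$. Then
$$(u,V,W)\mapsto\Big(u+2V_{11}\sum_{i\le d}\log M_{ii},\ LVL^\top,\ MWM^\top\Big)$$
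is an automorphism of $\mathcal C$. List the groups $I+\theta e_ie_j^\top$, $i>j$, in order of decreasing $i-j$, and then the diagonal groups. This list satisfies the hypothesis of Lemma 4.2(b). So if $\mathcal C$ has a tame limit barrier, it has one satisfying (6).

The matrix $I+\theta e_ie_j^\top$ is conjugate to its square by a scaling of coordinate $i$. Hence it leaves $f$ unchanged. Differentiating in $\theta$ at a point with diagonal $V$ and $W$ shows that $g_V$ and $g_W$ are diagonal there.

The restriction of $f$ to diagonal matrices is thus a limit barrier whose two gradient maps are restrictions of $g$ and $g^*$. It is therefore tame. Its cone is $\mathcal K_{\log}\times\mathbb R_+^{m-1+n-d}$, which contradicts the preceding proof. This proves the claim.

For $\mathcal K_{\rm qre}$, let $D=\operatorname{Diag}(1,1/\theta,\dots,1/\theta)$ and $A(\theta)(u,V,W)=(u,DVD,DWD)$. Fix $V,W\succ0$ and choose $c$ with $V\preceq cW$. As $\theta\to\infty$, the top eigenpair of $DWD$ tends to $(W_{11},\pm e_1)$. Every other eigenvalue $\lambda$ tends to zero, and its unit eigenvector $z$ satisfies $0\le z^\top DVDz\le c\lambda$. Since $\lambda\log\lambda\to0$,
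$$\operatorname{tr}DVD\big(\log(DWD)-\log(DVD)\big)\to V_{11}\log(W_{11}/V_{11}).$$
Pointwise convergence of concave functions on a common open domain implies convergence of their closed hypographs [18, Theorem 7.17]. So $A(\theta)^{-1}\mathcal K_{\rm qre}\to\mathcal C$ with $m=n$ and $d=1$, and Lemma 4.2(a) applies. The same maps take $\mathcal K_{\rm re}$ in the limit to $\mathcal K_{\log}\times\mathbb R_+^{2n-2}$ with $d=1$. ∎

### 5.2 Power Cones: Constructions

*Proof of the upper bounds in Propositions 3.3 and 3.4.* We follow the compatibility argument of [12, Section 5.4] and [20], which treat the case $\alpha_i\kappa_i=1$.

Write (4) and (5) as $f=-\log\zeta-\sum_ib_i\log w_i$, where $b_i=\alpha_i\kappa_i\ge1$ and $\sum_ib_i=N(\alpha)$. The boundary behavior and the logarithmic homogeneity are immediate.

Fix a direction $(h_u,h_w)$, and let primes denote derivatives along it. Put $\delta=h_w/w$ and
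$$\mu=\sum_i\alpha_i\delta_i,\qquad m_j=\sum_i\alpha_i(\delta_i-\mu)^j,\qquad c=\Big(\sum_ib_i\delta_i^2\Big)^{1/2},\qquad k=c-\mu.$$
Then $\varphi'=\mu\varphi$, $\varphi''=-m_2\varphi$ and $\varphi'''=(2m_3+3\mu m_2)\varphi$. For (5) let $\tau=u/\varphi$ and $\eta=h_u/\varphi-\mu\tau$. For (4) let $\tau=\eta=0$. In both cases
$$-\zeta''/\varphi=(1+\|\tau\|^2)m_2+2\|\eta\|^2,$$
$$\zeta'''/\varphi=(1+\|\tau\|^2)(2m_3+3\mu m_2)-6m_2\langle\eta,\tau\rangle+6\mu\|\eta\|^2.$$
Consequently
$$(-3c\zeta''-\zeta''')/\varphi=(1+\|\tau\|^2)(3km_2-2m_3)+6m_2\langle\eta,\tau\rangle+6k\|\eta\|^2.\tag{10}$$

We show that (10) is nonnegative. Since $c\ge\max_i|\delta_i|$, we have $\delta_i-\mu\le k$ for all $i$, and $k\ge0$. If $k=0$, all $\delta_i$ equal $\mu$ and (10) vanishes. Otherwise, expanding
$$\sum_i\alpha_i\big(k-(\delta_i-\mu)\big)\big(\delta_i-\mu+m_2/k\big)^2\ge0$$
gives $m_3\le km_2-m_2^2/k$. Hence $3km_2-2m_3\ge2m_2^2/k$. The last two terms of (10) sum to at least $-\frac32\|\tau\|^2m_2^2/k$, so (10) is nonnegative. Applying this also to the opposite direction gives $|\zeta'''|\le-3c\zeta''$.

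Let $a=|\zeta'|/\zeta$ and $B=-\zeta''/\zeta\ge0$. Then
$$f''=a^2+B+c^2,\qquad|f'''|\le2a^3+3(a+c)B+2c^3.$$
When $f''=1$, the last expression equals $(a+c)(3-(a+c)^2)\le2$. So $f$ is self-concordant.

Now let $(p,r)=-g(u,w)$. For (4) put $y=\varphi/\zeta$, so that
$$-p\varphi(w)=y,\qquad u=-(y-1)/p.$$
For (5) put $y=(\varphi^2+\|u\|^2)/(\varphi^2-\|u\|^2)$, so that
$$\|p\|\varphi(w)=\sqrt{y^2-1},\qquad u=-p\varphi(w)^2/(y+1).$$
In both cases $r_iw_i=\alpha_i(y+\kappa_i)$, and hence $\varphi(r/\alpha)\varphi(w)=\Pi(y)$. This gives the stated equations and formulas. The left side of each equation for $\hat y$ is strictly increasing and semialgebraic, so $\hat y$ is a semialgebraic function of the right side. ∎

### 5.3 Power Cones: Lower Bounds

*Proof of the lower bounds in Propositions 3.3 and 3.4.* Suppose $d_1>1$ and $f$ depends on $u$ only through $\|u\|$. Then $g$ preserves the subspace $u\in\mathbb Re_1$, and $f$ restricts to a tame barrier with $d_1=1$. So we may assume that $u$ is scalar.

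By Lemma 4.2(b), there is a tame limit barrier with the same parameter $\nu$ that satisfies (6) for the maps
$$(u,w)\mapsto\big(\exp(\langle\alpha,\theta\rangle)u,\ (\exp(\theta_i)w_i)_i\big).$$
It has the form
$$f=\psi(\tau)-\sum_i\alpha_ic_i\log w_i,\qquad\tau=u/\varphi(w),\qquad\nu=\sum_i\alpha_ic_i.$$
Here $\tau$ ranges over $(-\infty,1)$ for the hypograph cone and over $(-1,1)$ for the radial cone. The function $\psi$ is $C^2$ with $\psi''>0$, so $\sigma=\tau\psi'(\tau)$ is $C^1$. At the point $(\tau,e)$, the components of $-g$ are
$$p=-\psi'(\tau),\qquad r_i=\alpha_i(c_i+\sigma).$$

By (3) with $h=(0,e_i)$,
$$c_i+\sigma\ge1/\alpha_i.\tag{11}$$
Taking $\tau=0$ gives $c_i\ge1/\alpha_i$. For the hypograph cone, (3) with $h=(\tau-1,0)$ also gives $(1-\tau)\psi'(\tau)\ge1$, and so
$$\sigma\le\tau/(1-\tau)\qquad(\tau<0).\tag{12}$$
Letting $\tau\to-\infty$ in (11) then gives $c_i\ge1+1/\alpha_i$.

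Partition the indices according to the value of $c_i$, and let $c_I$ be the value on the block $I$. We have $\nu=\sum_I\alpha_Ic_I$, so both lower bounds follow if this partition is rational. Suppose it is not.

Put $\tau^*=-p/\varphi(r/\alpha)=\psi'(\tau)/\prod_I(c_I+\sigma)^{\alpha_I}$. Where $\sigma\ne0$, the functions $t=\log|\tau|$ and $t^*=\log|\tau^*|$ satisfy
$$t+t^*=\log|\sigma|-\sum_I\alpha_I\log(\sigma+c_I).$$
This is (8) with $b=0$ and $\beta=(1,(-\alpha_I)_I)$, which is not a multiple of a rational vector. The transposed group moves $(p,r)$ to $(-\tau^*,\alpha)$. So (7) follows from Lemma 4.3 as in Section 5.1, with $\alpha$ included in $C$.

We claim that $\sigma'(\tau)\ne0$ wherever $\sigma\ne0$. Divide a component of $\{\sigma\ne0\}$ into finitely many open intervals on which $\sigma$ is analytic. On an interval where $\sigma$ is nonconstant, Lemma 4.4(b) gives
$$\log|\tau|\equiv\gamma\Big(\xi_0\log|\sigma|+\sum_I\xi_I\log(\sigma+c_I)\Big),\tag{13}$$
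and a similar formula for $\log|\tau^*|$ with $\gamma'$ and $\xi'$. Differentiating (13),
$$\frac1\tau=\gamma\Big(\frac{\xi_0}{\sigma}+\sum_I\frac{\xi_I}{\sigma+c_I}\Big)\sigma'(\tau).$$
By (11) and continuity, $\sigma'\ne0$ on this interval and at any of its endpoints inside the component. Since $\sigma$ is $C^1$, it cannot be constant on an adjacent interval. Nor can $\sigma$ be constant on the whole component, because it vanishes at an endpoint of the component. This proves the claim, and shows that (13) holds on every interval, with coefficients depending on the interval.

For the hypograph cone, consider the interval that extends to $-\infty$. For $\tau\le-1$, (11) and (12) give $1/\alpha_i-c_i\le\sigma\le-1/2$ for all $i$. So the right side of (13) is bounded as $\tau\to-\infty$, a contradiction.

For the radial cone, $\psi'$ has a unique zero $\tau_0$, because $-g$ takes the value $(0,e)$ and $\psi''>0$. If $\tau_0\ne0$, then $\sigma$ vanishes at $0$ and $\tau_0$ and nowhere between. Rolle's theorem then contradicts the claim. Hence $\tau_0=0$.

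As $\tau\downarrow0$, both $\sigma/\tau^2$ and $\tau^*/\tau$ therefore have positive limits. Dividing (13) and its dual version by $\log\sigma$ gives $\gamma\xi_0=\gamma'\xi'_0=1/2$. So $\gamma$ and $\gamma'$ are rational, and so is $\beta=\gamma\xi+\gamma'\xi'$. This is again a contradiction. ∎

*Proof of Proposition 3.5.* Given self-concordance, blow-up at the boundary is equivalent to the first implication in (2). All conditions defining $S$ can thus be stated in terms of $G$, $G^*$ and their derivatives, so $S$ is definable.

By the lower bounds, each $\alpha\in S$ has $N(\alpha)<1/\min_i\alpha_i$. It therefore lies on one of the countably many hyperplanes $\alpha_I=\rho$. Write $S$ as a finite union of connected analytic manifolds. By Baire's theorem and analytic continuation, each of them lies in a single hyperplane. ∎

## 6 Proofs of the Lemmas on Closed Forms

### 6.1 Values of Limit Functions

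The argument adapts the construction of asymptotic scales for exp-log functions [5, 15], keeping track of the field of coefficients.

*Proof of Lemma 4.3.* Let $C$ contain the finitely many constants used in $\tilde h$. Fix $x$ and put $E=E(C,x)$.

Choose an ultrafilter on $\mathbb R$ that contains all half-lines $(a,\infty)$. Call $S\subset\mathbb R^k$ large if, for almost all $\theta_k$, for almost all $\theta_{k-1}$, and so on down to $\theta_1$, we have $\theta\in S$. The large sets form an ultrafilter. In the corresponding ultrapower of $\mathbb R$, the standard part of $\tilde h(x,\theta)$ is $h(x)$.

A *scale* is a multiplicative group $\mathfrak M$ of positive elements of the ultrapower, closed under rational powers, in which every element other than $1$ is infinite or infinitesimal. Let $L(\mathfrak M)$ be the ring of elements
$$\mathfrak m\,P(\epsilon_1,\dots,\epsilon_n),$$
where $\mathfrak m,\epsilon_i\in\mathfrak M$, the $\epsilon_i$ are infinitesimal, and $P$ is a convergent power series with coefficients in $E$.

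*Step 1: each nonzero element has such a representation with $P(0)\ne0$.* We first make the $\epsilon_i$ multiplicatively independent. After passing to positive rational powers, any relation reads $\prod_{i\in A}\epsilon_i=\prod_{j\in B}\epsilon_j$ with $A$ and $B$ disjoint and nonempty. Take $i\in A$ and $j\in B$, say with $\epsilon_j\le\epsilon_i$. If they are equal, drop $\epsilon_j$. Otherwise replace $\epsilon_j$ by the infinitesimal $\epsilon_j/\epsilon_i$, which shortens the relation. Repeating this eventually drops a generator.

We arrive at independent infinitesimals. After taking roots of them, the original $\epsilon_i$ are monomials in them with nonnegative integer exponents.

By Dickson's lemma, the support of $P$ has finitely many minimal exponents $a$. So $P=\sum_aX^aU_a(X)$ with $U_a$ convergent and $U_a(0)\ne0$. The elements $\epsilon^a$ are now distinct, and factoring out the largest gives the required representation.

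*Step 2: $L(\mathfrak M)$ is a real closed field.* By Step 1 it is a field, and each bounded element has the form $P(\epsilon)$, with standard part $P(0)\in E$. Suppose $\Phi$ is analytic at a point of $E^n$ and has Taylor coefficients in $E$ there. Composing series shows that $\Phi$ maps infinitely close points of $L(\mathfrak M)^n$ into $L(\mathfrak M)$.

Apply this to a simple root of a polynomial, viewed as a function of the coefficients. It shows that the valuation ring of bounded elements is henselian. The residue field $E$ is real closed, and the value group is isomorphic to the divisible group $\mathfrak M$. A henselian field with these two properties is real closed [7, Section 4.3].

*Step 3: evaluating $\tilde h$.* Call a scale *good* if $\log\mathfrak M\subset L(\mathfrak M)$. The rational powers of $\theta_i,\log\theta_i,\log\log\theta_i,\dots$, for $i\le k$, generate a good scale. Indeed, a nontrivial product of them tends to $0$ or $\infty$ in the variable of smallest index that it involves.

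Let $\mathfrak M$ be good. By Steps 1 and 2, $L(\mathfrak M)$ is closed under semialgebraic functions with coefficients in $E$, under $\log$, and under the restricted sine. It is closed under $\arctan$, using $\arctan y=\pm\pi/2-\arctan(1/y)$ for infinite $y$.

Now let $y\in L(\mathfrak M)$. If $y-\log\mathfrak m$ is bounded for some $\mathfrak m\in\mathfrak M$, then $\exp y=\mathfrak m\exp(y-\log\mathfrak m)$ lies in $L(\mathfrak M)$. Otherwise $\mathfrak M\cdot\exp(\mathbb Qy)$ is a larger good scale, and it contains $\exp y$.

After finitely many such enlargements, the coordinates of $\tilde h(x,\theta)$ lie in some $L(\mathfrak M)$. Their standard parts lie in $E$. ∎

### 6.2 Splitting a Sum of Logarithms

We work in the field $\mathcal M$ of meromorphic functions on a complex disc. For $S\subset\mathcal M$, let $[S]$ be the algebraic closure of $\mathbb C(S)$ in $\mathcal M$. Transcendence degrees are over $\mathbb C$.

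Functions are *$\mathbb Q$-independent* if no nontrivial rational combination of them is constant. A *pair* is $(u,\exp u)$ with $u$ holomorphic, and its two entries are its *ends*. A function is *elementary over $z$* if it lies in a field obtained from $[z]$ by finitely many steps $P\subset[P,u,\exp u]$, each with one end of the pair already in $P$. We use two theorems.

- **Ax [1].** If $u_1,\dots,u_m$ are $\mathbb Q$-independent and $m\ge1$, then the field generated by the pairs $(u_i,\exp u_i)$ has transcendence degree at least $m+1$.
- **Ritt [17]; see also [16].** If an analytic function of one variable and its inverse are both elementary, then the function is a composition of algebraic functions, exponentials and logarithms.

We write $\mathrm d$ for the Kähler differential of $\mathcal M$ over $\mathbb C$, which respects algebraic relations only. Elements are algebraically independent exactly when their differentials are linearly independent over $\mathcal M$. If $y\in[z]$, then $\mathrm dy\in[z]\,\mathrm dz$.

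*Proof of Lemma 4.4.* By (7), for each $t$ there are three closed-form functions from a countable list that produce $\sigma$ from $t$, $t^*$ from $t$, and $t$ from $t^*$. One triple works for uncountably many $t$, and hence on an interval, by definability. In particular $t^*$ is nonconstant.

On a smaller interval, every intermediate value in these three formulas is analytic in $t$. Each is algebraic over the earlier values, or is the exponential, logarithm, arctangent or sine of one of them. So, on a small complex disc, $\sigma$ and $t^*$ are elementary over $t$, and $t$ is elementary over $t^*$. It suffices to prove the conclusions on such a disc, by analytic continuation. Let $\ell_j$ be the holomorphic extension of $\log|\sigma+c_j|$. Note that $\ell_\xi$ is nonconstant for every nonzero $\xi\in\mathbb C^k$.

By Ritt's theorem, after shrinking the disc, there is a chain of fields
$$F_0=[t],\ F_1,\ \dots,\ F_n=[t^*],\qquad F_i=[z_i],$$
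with nonconstant $z_i$, and there are nonconstant pairs $(u_i,v_i)$ with one end in $F_{i-1}$ and the other in $F_i$. Fix this assignment of ends to fields, and take $n$ minimal. Minimality gives:

(R) If the two ends assigned to $F_i$ are $u_i,u_{i+1}$, or are $v_i,v_{i+1}$, then $u_i$ and $u_{i+1}$ are $\mathbb Q$-independent.

Indeed, otherwise the other two ends are algebraically dependent, so $F_{i-1}=F_{i+1}$ and the chain can be shortened.

*Step 1: $z_0,\dots,z_n$ are algebraically independent.* If not, take the least $j$ for which $z_0,\dots,z_j$ are dependent. They generate a field of transcendence degree $j$. By Ax's theorem, $\sum_{i\le j}m_iu_i$ is constant for some integers $m_i$, not all zero. Hence
$$\sum_im_i\,\mathrm du_i=0,\qquad\sum_im_i\,\mathrm dv_i/v_i=0.$$
Express each term using the $\mathrm dz$ of its assigned field. We get two linear relations among $\mathrm dz_0,\dots,\mathrm dz_j$, and the space of such relations is one-dimensional.

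Let $h$ be the first index with $m_h\ne0$. The coefficient of $\mathrm dz_{h-1}$ is nonzero in exactly one of the two relations, so the other is trivial. In the trivial relation, pair $h$ contributes to the coefficient of $\mathrm dz_h$, and only pair $h+1$ can cancel it. This contradicts (R).

The $u_i$ are also $\mathbb Q$-independent, since a dependence would again give a relation with a nonzero coefficient of $\mathrm dz_{h-1}$.

*Step 2: $\sigma$ lies in $F=[z_0,\dots,z_n]$.* Call a field $[S]$ *tight* if, for some $m$, it has transcendence degree $m+1$ and contains $m$ pairs with $\mathbb Q$-independent first entries. The field $F$ is tight. If $P$ is tight and contains one end of a pair $(u,\exp u)$, then $P'=[P,u,\exp u]$ either equals $P$ or is tight with this pair added to the list.

Suppose $\sigma\notin F$. Since $\sigma$ is elementary over $t$, there is such a step with $F\subset P$ and $\sigma\in P'\setminus P$. Let $\tilde u_1,\dots,\tilde u_m$ be the listed first entries for $P$. For a nonzero integer vector $\xi$, the function $\exp\ell_\xi$ is a nonconstant rational function of $\sigma$, so
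$$\exp\ell_\xi\notin P.\tag{14}$$
Thus $\tilde u_1,\dots,\tilde u_m,\ell_1,\dots,\ell_k$ are $\mathbb Q$-independent. By Ax's theorem, $[P',\ell_1,\dots,\ell_k]$ has transcendence degree at least $m+k+1$.

On the other hand, $P'$ has transcendence degree $m+2$, and it contains $\ell_\beta$ by (8). So the degree is exactly $m+k+1$, and every $\xi$ with $\ell_\xi\in P'$ is a multiple of $\beta$.

By Ax's theorem again, $\tilde u_1,\dots,\tilde u_m,u,\ell_1,\dots,\ell_k$ are not $\mathbb Q$-independent. Hence, for some nonzero integer vector $\xi$, the function $\ell_\xi$ is an integer combination of $u$ and the $\tilde u_i$, up to a constant. Then $\beta$ is a multiple of $\xi$, so we are in case (a) and $b\ne0$.

If $\exp u\in P$, this contradicts (14). If $u\in P$, then $\ell_\beta\in P$, and (8) gives $\sigma\in P$. This is also a contradiction.

*Step 3: $\sigma$ lies in a single $F_h$.* Let $V$ be the space of $\xi\in\mathbb Q^k$ such that
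$$\ell_\xi\equiv\sum_i\rho_i(\xi)u_i$$
with rational coefficients $\rho_i(\xi)$. The map $\rho$ is linear and injective.

By Ax's theorem, adjoining the $\ell_j$ raises the transcendence degree of $F$ by at least $k-\dim V$. So the complex vectors $\xi$ with $\ell_\xi\in F$ form exactly the complex span of $V$. By Step 2 and (8), $\beta$ is one of them. Thus $V\ne0$ and $n\ge1$, and in case (b) we have $\dim V\ge2$. Extending $\rho$ linearly,
$$t+t^*\equiv b\sigma+\sum_i\rho_i(\beta)u_i.\tag{15}$$
For $\xi\in V$, exponentiating the defining relation and taking differentials gives
$$R_\xi(\sigma)\,\mathrm d\sigma=\sum_i\rho_i(\xi)\frac{\mathrm dv_i}{v_i},\qquad R_\xi(X)=\sum_j\frac{\xi_j}{X+c_j}.\tag{16}$$

Hence there are two nonproportional rational functions $R$ and $\tilde R$ such that $R(\sigma)\,\mathrm d\sigma$ and $\tilde R(\sigma)\,\mathrm d\sigma$ both lie in $\bigoplus_iF_i\,\mathrm dz_i$. In case (a), take a nonzero $R_\xi$ and the constant $1$, using (15). In case (b), take two linearly independent $R_\xi$.

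Choose $h$ such that $\mathrm dz_h$ occurs in $\mathrm d\sigma$. Comparing coefficients of $\mathrm dz_h$ gives $R(\sigma)/\tilde R(\sigma)\in F_h$. Therefore $\sigma\in F_h$.

*Step 4: matching terms.* For $j\ne h$, the coefficient of $\mathrm dz_j$ on the right of (16) now vanishes. By (R), two nonzero terms cannot cancel there. So $\rho_i=0$ unless $v_i\in F_h$.

The right side of (15) therefore has at most three terms: $b\sigma\in F_h$, a multiple of $u_h$ lying in $F_{h-1}$, and a multiple of $u_{h+1}$ lying in $F_{h+1}$. The left side has $t\in F_0$ and $t^*\in F_n$. By Step 1, exactly two terms on the right are nonzero, and up to constants they equal $t$ and $t^*$.

In case (a), one of these terms is $b\sigma$, as required.

In case (b), $\rho$ maps $V$ injectively into the two coordinates $h$ and $h+1$, and $\dim V\ge2$. So $u_h\equiv\ell_\xi$ and $u_{h+1}\equiv\ell_{\xi'}$ for some rational $\xi$ and $\xi'$. This gives $t\equiv\gamma\ell_\xi$ and $t^*\equiv\gamma'\ell_{\xi'}$. The factors $\gamma$ and $\gamma'$ are real, because these functions are real and nonconstant on the original interval. Finally, (8) gives $\beta=\gamma\xi+\gamma'\xi'$. ∎
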